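# Risk-uniform bounds and stability for multiplicative Poisson equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mixing, the solution of the additive Poisson equation is bounded linearly by the reward and depends on it in a Lipschitz way. We ask when the Multiplicative Poisson Equation (MPE) has these two properties with constants independent of the risk parameter. For a mixing Feller kernel, the linear bound holds if and only if $P^n(x,B)\le L\,P^n(x',B)^\theta$ for some $n$, $L$ and $\theta>0$. If the kernel is also reversible, this is equivalent to strong mixing. For kernels with a continuous density, including all denumerable chains, Lipschitz dependence holds if and only if any two paths of some fixed length can exchange steps with a bounded loss of likelihood. For reversible Feller kernels whose invariant law has full support, we find the best Lipschitz constant up to an additive error of 17. Examples separate the two properties from each other and from solvability.

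## 1. Introduction

This paper concerns quantitative well-posedness of the equation

$$w(x)=g(x)-\lambda+\frac1\gamma\ln\int_E e^{\gamma w(y)}P(x,dy),\qquad x\in E, \tag{1.1}$$

where $P$ is a Markov kernel, $g$ is a bounded reward and $\gamma\neq0$ is the risk parameter. The limiting case $\gamma=0$ is the additive Poisson equation. Under mixing, its solutions $w,w'$ for rewards $g,g'$ satisfy

$$\|w\|_{\rm sp}\le C\|g\|_{\rm sp},\qquad \|w-w'\|_{\rm sp}\le C\|g-g'\|_{\rm sp}. \tag{1.2}$$

We ask for which kernels (1.1) is always solvable and obeys the first, or the second, of these estimates with one constant for all $\gamma$. We call the two properties *risk-uniform boundedness* and *risk-uniform stability*. The second says that an error in the reward is amplified by a fixed factor at most, whatever the attitude to risk.

The question is prompted by Pitera and Stettner [12]. They show that mixing guarantees bounded solutions only for small $\|\gamma g\|_{\rm sp}$, that *strong mixing* guarantees them for all rewards, and that strong mixing is not necessary for this. Their proof under strong mixing also bounds the solution by an affine function of $\|g\|_{\rm sp}$, which suggests that strong mixing governs the size of solutions. For existence theory and the underlying spectral theory see also [5, 6, 10, 14].

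The closest known result on the second estimate is Birkhoff's contraction theorem [3], which yields it under one-step strong mixing. Perturbations of Perron vectors of matrices are studied in [8], and dependence on the risk parameter in finite controlled models in [2]. We know of no earlier necessary and sufficient condition for either estimate in (1.2).

We show that, for mixing kernels, risk-uniform boundedness is equivalent to a Hölder version of strong mixing. This condition is Wang's power Harnack inequality [13] for indicator functions, with a constant independent of the starting points. For reversible mixing kernels it reduces to strong mixing. Stability is of a different nature: two kernels whose powers have the same rows, up to order, can differ in it. For kernels with a continuous density we characterise it by a hierarchy of exchange inequalities, whose first level is Birkhoff's hypothesis.

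Section 2 fixes the setting and linearises the equation. Section 3 characterises risk-uniform boundedness, and Section 4 shows that under mixing its failure is witnessed by a single Borel reward. Section 5 characterises stability for continuous densities. Section 6 estimates the stability constant of reversible kernels, and Section 7 contains counterexamples.

## 2. Preliminaries

Let $(E,\rho)$ be a locally compact separable metric space with at least two points and Borel $\sigma$-field $\mathcal E$. Denumerable spaces carry the discrete metric. Let $C(E)$ be the space of bounded continuous functions. Throughout, $P$ is a Feller probability kernel and $(x_i)$ is its Markov chain. We write

$$\operatorname{osc}f=\sup f-\inf f=2\|f\|_{\rm sp}.$$

The quotient $\mathcal X=C(E)/\mathbb R$ is a Banach space under $\|\cdot\|_{\rm sp}$. Except in Section 4, rewards and solutions belong to $C(E)$.

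A function $w$ solves (1.1) for $(g,\gamma)$ exactly when $\gamma w$ solves it for $(\gamma g,1)$. Both estimates in (1.2) are homogeneous, so it is enough to study all rewards with $\gamma=1$. The MPE then reads

$$G(w)=g\ \text{ in }\mathcal X,\qquad G(w):=w-\ln Pe^w .$$

If every $g\in C(E)$ admits a solution, let $\beta(P)$ and $\sigma(P)$ be the least constants in $[0,\infty]$ for which, respectively, the first and the second estimate in (1.2) hold for all rewards and all their solutions. Otherwise set both equal to $\infty$. Taking $g'=w'=0$ gives $\beta(P)\le\sigma(P)$.

We keep the labels of [12] for the *mixing* and *strong mixing* conditions. In each condition below, the constants $n,m\ge1$, $\Lambda<1$, $L\ge1$ and $\theta\in(0,1]$ must work for all $x,x'\in E$ and $B\in\mathcal E$:

$$|P^n(x,B)-P^n(x',B)|\le\Lambda, \tag{A.1'}$$

$$P^n(x,B)\le L\,P^n(x',B). \tag{A.3}$$

Under (A.1') there is a unique invariant probability $\nu$, and $\sup_{x,B}|P^k(x,B)-\nu(B)|\to0$. We add the *Hölder mixing* condition

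$$P^n(x,B)\le L\,P^n(x',B)^\theta \tag{A.4}$$

and its averaged version

$$P^n(x,B)\le L\,\bar P_m(x',B)^\theta,\qquad \bar P_m:=\frac1{m+1}\sum_{k=0}^mP^k. \tag{A.4'}$$

The map $G$ is smooth on $\mathcal X$. Its derivative at $w$ is $I-Q_w$, where

$$Q_wf:=\frac{P(e^wf)}{Pe^w}$$

is the usual twisted kernel. Let $c(w)\in[\frac12,\infty]$ be the least constant such that $\operatorname{osc}f\le c(w)\operatorname{osc}(f-Q_wf)$ for all $f\in C(E)$.

For any Markov kernel $Q$, the values of $Qf$ and $\ln Qe^f$ lie between $\inf f$ and $\sup f$. Hence $f-Qf$ and $f-\ln Qe^f$ have non-positive infimum and non-negative supremum, and

$$|f-Qf|\le\operatorname{osc}(f-Qf),\qquad |f-\ln Qe^f|\le\operatorname{osc}(f-\ln Qe^f). \tag{2.1}$$

The next proposition uses the continuation argument behind Hadamard's global inversion theorem.

**Proposition 2.1.**

1. If $c(w)<\infty$, then $I-Q_w$ is invertible on $\mathcal X$, with inverse of norm $c(w)$. Moreover, $w$ is the only solution in $\mathcal X$ for the reward $G(w)$.
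2. Assume that $c$ is finite everywhere, and let $w_0,g\in C(E)$. Suppose that $c(w)\le M$ whenever $G(w)$ lies on the segment joining $G(w_0)$ to $g$ in $\mathcal X$. Then $g$ has a solution $w$ with $\|w-w_0\|_{\rm sp}\le M\|g-G(w_0)\|_{\rm sp}$.
3. We have $\sigma(P)=\sup_w c(w)$.

*Proof.* (1.) The norm of $Q_w$ on $\mathcal X$ is at most one, so $I-sQ_w$ is invertible for $0<s<1$. Also,

$$\|(I-sQ_w)f\|_{\rm sp}\ge \big(c(w)^{-1}-(1-s)\big)\|f\|_{\rm sp}.$$

Thus the inverses stay bounded as $s\uparrow1$, and $I-Q_w$ is invertible. If $G(w+f)-G(w)=f-\ln Q_we^f$ is constant, it vanishes by (2.1). Then $e^f=Q_we^f$, so $f$ is constant.

(2.) Consider in $\mathcal X$ the equation $\dot w=(I-Q_w)^{-1}(g-G(w_0))$ with $w(0)=w_0$. Its right side is locally Lipschitz, and its solution satisfies $G(w(t))=(1-t)G(w_0)+tg$. For $t\le 1$ the speed is therefore at most $M\|g-G(w_0)\|_{\rm sp}$. By completeness the solution extends to $t=1$.

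(3.) The inequality $\sigma(P)\le\sup c$ follows from (1.) and (2.). Conversely, if $\sigma(P)<\infty$, then $\|tf\|_{\rm sp}\le\sigma(P)\|G(w+tf)-G(w)\|_{\rm sp}$. Divide by $t>0$ and let $t\to0$. ∎

## 3. Existence of risk-uniformly bounded MPE solutions

**Theorem 3.1.** Let $P$ be a Feller kernel.

1. We have $\beta(P)<\infty$ if and only if $P$ satisfies (A.4').
2. The kernel satisfies both (A.1') and $\beta(P)<\infty$ if and only if it satisfies (A.4).

In each case, if the condition holds, then it holds for every $\theta\in(0,1)$ with suitable other constants.

*Proof.* (1., ⇐) By the layer-cake formula and Jensen's inequality, (A.4') extends to Borel functions:

$$P^nf(x)\le L\,(\bar P_mf(x'))^\theta,\qquad 0\le f\le1. \tag{3.1}$$

Let $w\in C(E)$, $s=\operatorname{osc}G(w)$ and $h=e^{w-\sup w}$. By (2.1), $e^{-s}h\le Ph\le e^sh$. So (3.1) gives $e^{-ns}h(x)\le L(e^{ms}h(x'))^\theta$. Taking the supremum over $x$ and the infimum over $x'$, we obtain

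$$\operatorname{osc}w\le\Big(m+\frac n\theta\Big)\operatorname{osc}G(w)+\frac{\ln L}\theta. \tag{3.2}$$

Next we bound $c(w)$. Let $\inf f=0$ and $\sup f=1$. One of $P^nf(x)$ and $P^n(1-f)(x)$ is at least $\frac12$, so (3.1) gives

$$\bar P_mf(x')+\bar P_m(1-f)(x)\ge\delta:=(2L)^{-1/\theta}.$$

The kernel $\bar Q=\frac1{m+1}\sum_{k=0}^m Q_w^k$ dominates $e^{-m\operatorname{osc}w}\bar P_m$. Hence $\operatorname{osc}\bar Qf\le1-\delta e^{-m\operatorname{osc}w}$. Since $\operatorname{osc}(f-\bar Qf)\le m\operatorname{osc}(f-Q_wf)$, it follows that

$$c(w)\le m\delta^{-1}e^{m\operatorname{osc}w}. \tag{3.3}$$

By (3.2) and (3.3), Proposition 2.1 applies with $w_0=0$, and every reward has a unique solution in $\mathcal X$. One constant $M$ serves all $g$ with $\operatorname{osc}g\le1$, which gives the linear bound for these rewards. For the others it follows from (3.2).

(1., ⇒) Fix $\theta\in(0,1)$ and an integer $n\ge\max\{1,2\beta(P)/(1-\theta)\}$. For continuous $0\le f\le1$ and $a\ge2$, put

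$$h=a^{-n}+\sum_{k=0}^{2n}a^{-|k-n|}P^kf .$$

For $1\le k\le2n$, the coefficients of $P^kf$ in $h$ and in $Ph$ differ by a factor $a^{\pm1}$. The remaining terms are $a^{-n}(1+f)$ in $h$ and $a^{-n}(1+P^{2n+1}f)$ in $Ph$, and their ratio lies in $[\frac12,2]$. Thus $|G(\ln h)|\le\ln a$.

The function $\ln h$ solves the MPE for the reward $G(\ln h)$, so $\operatorname{osc}\ln h\le(1-\theta)n\ln a$. With $t=\sum_{k=0}^{2n}P^kf(x')$, this gives

$$P^nf(x)\le h(x)\le a^{(1-\theta)n}h(x')\le a^{(1-\theta)n}(a^{-n}+t).$$

If $0<t\le2^{-n}$, take $a=t^{-1/n}$. If $t=0$, let $a\to\infty$. If $t>2^{-n}$, use $P^nf\le1$. In all cases $P^nf(x)\le2^nt^\theta$. Approximating $\mathbf 1_B$ by such functions $f$ in $L^1(P^n(x,\cdot)+\bar P_{2n}(x',\cdot))$ proves (A.4') with $m=2n$.

(2.) Condition (A.4) clearly implies (A.4'). It also implies (A.1'), because $P^n(x,B)\ge\frac12$ forces $P^n(x',B)\ge(2L)^{-1/\theta}$.

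Conversely, assume (A.1') and (A.4'). Choose $N\ge n+m$ such that $|P^j(x,F)-\nu(F)|\le\frac1{2m+2}$ for all $x$, $F$ and $j\ge N-m$. Given $B$, put $t=(\sup_yP^n(y,B)/L)^{1/\theta}$. By (A.4'), the sets

$$F_k=\{y:P^k(y,B)\ge t\},\qquad 0\le k\le m,$$

cover $E$. One of them has $\nu(F_k)\ge\frac1{m+1}$, and so

$$P^N(x',B)\ge t\,P^{N-k}(x',F_k)\ge\frac t{2m+2}.$$

Since $P^N(x,B)\le Lt^\theta$, condition (A.4) holds at time $N$ with the same $\theta$. ∎

For reversible chains, the duality argument familiar from ultracontractivity raises the exponent to one.

**Corollary 3.2.** Let $P$ satisfy (A.1') and be reversible with respect to $\nu$. Then $\beta(P)<\infty$ if and only if $P$ satisfies (A.3).

*Proof.* Only necessity needs proof. Take $\theta=\frac34$ in (A.4) and integrate over $x'$ with respect to $\nu$, which gives $P^n(x,B)\le L\nu(B)^{3/4}$. So $P^n(x,\cdot)$ has a $\nu$-density $p_x$. The choice $B=\{p_x>t\}$ gives $\nu(p_x>t)\le(L/t)^4$. Hence $M:=\sup_x\|p_x\|_{L^2(\nu)}$ is finite, and $\sup|P^nf|\le M\|f\|_{L^2(\nu)}$.

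By self-adjointness, $\|P^n\mathbf 1_B\|_{L^2(\nu)}\le M\nu(B)$. Therefore $0\le P^{2n}\mathbf 1_B\le M^2\nu(B)$ everywhere. By (A.1') there is $j$, independent of $B$, with $|P^{j+2n}\mathbf 1_B-\nu(B)|\le\frac12\nu(B)$. This gives (A.3) with constant 3. ∎

## 4. Risk-uniform boundedness for a single reward function

The constant $\beta(P)$ is uniform over rewards. One could ask only that, for each fixed reward, the solutions stay bounded as $\gamma$ varies. Although the equation is nonlinear, a gliding hump construction gives a Banach–Steinhaus type result.

**Theorem 4.1.** Let $P$ satisfy (A.1') and let $\beta(P)=\infty$. Then there is a Borel function $g\colon E\to[0,1]$ for which (1.1) has no family of bounded Borel solutions $(w_\gamma)_{\gamma>0}$ with $\sup_\gamma\|w_\gamma\|_{\rm sp}<\infty$.

In particular, a denumerable chain satisfying (A.1') has such a family for every bounded reward if and only if it satisfies (A.4).

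*Proof.* Let $\tau_F=\inf\{i\ge0:x_i\in F\}$. We first show that for all $n\ge1$ and $\varepsilon>0$ there are $F\in\mathcal E$, $y\in E$, a probability $\alpha\ll\nu$ and $t\in(0,\frac19]$ such that

$$\nu(F)\le\varepsilon,\qquad \mathbb P_y[\tau_{F^c}\ge n]\ge t,\qquad \mathbb P_\alpha[\tau_F<n]\le t^4. \tag{4.1}$$

Suppose that $y,B,t$ satisfy $P^n(y,B)\ge(n+1)t$, and put $F=\{\sum_{l=0}^nP^l\mathbf 1_B\ge t\}$. For each $i<n$ we have $\mathbb P_y[x_n\in B,\ x_i\notin F]\le t$, so the middle inequality in (4.1) holds. Moreover,

$$\mathbf 1_F\le t^{-1}\sum_{l=0}^nP^l\mathbf 1_B. \tag{4.2}$$

If $P^n(y,B)>0$ for some $y$ and some $\nu$-null set $B$, take $\alpha=\nu$ and $t$ small. Then $\nu(F)=0$ by (4.2), and (4.1) follows.

Otherwise $P^n(x,\cdot)\ll\nu$ for every $x$. Choose $r\ge n$ with $\sup_{x,A}|P^r(x,A)-\nu(A)|\le\varepsilon/2$, and set

$$m=r+2n,\qquad L=\max\{9,\ 2/\varepsilon,\ (n+1)(m+1)\}.$$

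By Theorem 3.1, condition (A.4') fails. So there are $y,y',B$ with $t:=P^n(y,B)/L>\bar P_m(y',B)^{1/6}$. Let $\alpha=P^n(y',\cdot)$. By (4.2) and $t\le1/L$,

$$\sum_{i=0}^r\alpha P^i(F)\le(n+1)(m+1)t^5\le t^4 .$$

This gives the last inequality in (4.1), and also $\nu(F)\le t^4+\varepsilon/2\le\varepsilon$.

Now choose $(F_j,y_j,\alpha_j,t_j)$ as in (4.1) for $n_j=4^j$, inductively in $j\ge1$. Since $\alpha_iP^k\ll\nu$ for all $k$, we can make $\nu(F_j)$ so small that $\mathbb P_{\alpha_i}[\tau_{F_j}<n_i]\le2^{-j}t_i^4$ for all $i<j$. The sets $U_j=\bigcup_{l\ge j}F_l$ then satisfy $\mathbb P_{\alpha_j}[\tau_{U_j}<n_j]\le2t_j^4$. Define

$$g=\sum_{j\ge1}2^{-j}\mathbf 1_{U_j},\qquad g_j=g-(1-2^{1-j}),\qquad \gamma_j=2^{1-j}\ln(1/t_j).$$

We have $g_j\ge2^{-j}$ on $F_j$, $g_j\le0$ outside $U_j$, and $g_j\le2^{1-j}$ everywhere. So $Z_j=\exp\big(\gamma_j\sum_{i<n_j}g_j(x_i)\big)$ satisfies

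$$\mathbb E_{y_j}Z_j\ge t_j\cdot t_j^{-2},\qquad \mathbb E_{\alpha_j}Z_j\le1+2t_j^4\cdot t_j^{-4}=3 .$$

If $(w,\lambda)$ is a bounded solution of (1.1), iteration shows that for every $N$ and every initial law,

$$\Big|\ln\mathbb E\,e^{\gamma\sum_{i<N}g(x_i)}-\gamma N\lambda\Big|\le\gamma\operatorname{osc}w.$$

Consequently, any bounded solution for $\gamma_j$ satisfies $2\gamma_j\operatorname{osc}w\ge\ln\frac1{3t_j}\ge\frac12\ln\frac1{t_j}$, that is, $\operatorname{osc}w\ge2^{j-3}$.

The denumerable statement follows from Theorem 3.1, since every function is then continuous. ∎

## 5. Risk-uniform stability and path exchange

In this section $P$ has a *continuous density*. This means that $P(x,dy)=p(x,y)\eta(dy)$, where $p\colon E^2\to[0,\infty)$ is continuous and $\eta$ is a locally finite measure with full support. Every denumerable chain is of this form. Neither mixing nor reversibility is assumed.

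Consider two paths $(x^i_0,\dots,x^i_n)$, $i=1,2$. A *step* is an index $e=(i,k)$ with $1\le k\le n$. Its origin is $e^-=x^i_{k-1}$ and its destination is $e^+=x^i_k$. The paths are *possible* if $p(e^-,e^+)>0$ for all steps.

An ordered pair of steps $(e,e')$ is *admissible* if they belong to different paths, or if $e'$ is a strictly later step of the same path. A *rewiring* is a sequence of distinct steps $e_1,\dots,e_r$, $r\ge2$, in which every pair $(e_j,e_{j+1})$ is admissible, where $e_{r+1}=e_1$. Since time increases along admissible pairs within a path, every rewiring switches between the paths at least twice.

The *exchange condition* of order $n$ with constant $L\ge1$ requires that any two possible paths of length $n$ admit a rewiring with

$$\prod_{j=1}^rp(e_j^-,e_j^+)\le L\prod_{j=1}^rp(e_j^-,e_{j+1}^+). \tag{A.5}$$

In form, this resembles the exchange axiom for valuated matroids [7].

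**Theorem 5.1.** Let $P$ have a continuous density. Then $\sigma(P)<\infty$ if and only if (A.5) holds for some $n$ and $L$. More precisely:

1. If (A.5) holds, then $\sigma(P)\le2(n+1)(6n^2)^n\sqrt L$.
2. If $n>4\sigma(P)$, then (A.5) holds with $L=(4n)^{4n}$.

*Proof.* (1.) Fix $w$ and let $Q=Q_w$. Its density is $q(x,y)=p(x,y)e^{w(y)}/Pe^w(x)$. The two sides of (A.5) contain the same origins and the same destinations, so $q$ also satisfies (A.5).

Let $f\in C(E)$ have infimum 0 and supremum 1, and let $\varepsilon>\operatorname{osc}(f-Qf)$. Put $\delta=2(n+1)\varepsilon$ and $M=6n^2$. By Proposition 2.1 it suffices to prove

$$\delta\ge M^{-n}L^{-1/2}. \tag{5.1}$$

We may assume $\delta\le\frac1{4n}$, since otherwise (5.1) is immediate.

Generate the two paths by independent $Q$-chains, started at points with $f(x_0^1)>1-\varepsilon$ and $f(x_0^2)<\varepsilon$. They are possible almost surely. Let $D_1=\{f>\frac12\}$ and $D_2=D_1^c$. By (2.1), $|Q^kf-f|\le k\varepsilon$, so Markov's inequality gives

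$$\mathbb P[x^i_k\notin D_i]\le\delta,\qquad i=1,2,\quad k\le n. \tag{5.2}$$

For an admissible pair $(e,e')$ with $e'=(i',k')$, define

$$R_{ee'}=\frac{q(e^-,e'^+)}{q(e'^-,e'^+)}\,\mathbf 1_{D_{i'}}(e'^+).$$

Condition on $x^{i'}_0,\dots,x^{i'}_{k'-1}$ and on the whole other path. By admissibility this determines $e^-$, while $e'^+$ has law $Q(e'^-,\cdot)$. Hence $\mathbb ER_{ee'}\le\mathbb E\,Q(e^-,D_{i'})$. This is always at most 1. By (5.2), it is at most $\delta$ when $e$ and $e'$ lie on different paths.

There are fewer than $3n^2$ admissible pairs. By Markov's inequality, with probability greater than $\frac12$ all of them satisfy $R_{ee'}\le M$, and those joining different paths satisfy $R_{ee'}\le M\delta$. With probability at least $1-2n\delta\ge\frac12$, all the indicators equal one.

Take an outcome with both properties, and a rewiring given by (A.5). It has at most $2n$ steps and switches paths at least twice, so

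$$L^{-1}\le\prod_{j=1}^rR_{e_je_{j+1}}\le M^{2n}\delta^2 .$$

This is (5.1).

(2.) Let $\delta=(4n)^{-2}$, so that $L=\delta^{-2n}$. Suppose that (A.5) fails for two possible paths. We construct $w$ with $c(w)\ge n/4$, which contradicts Proposition 2.1.

For admissible pairs put

$$a_{ee'}=\frac{p(e^-,e'^+)}{\delta\,p(e^-,e^+)}.$$

The product of these numbers around any rewiring is smaller than one. We now use the classical passage from cycle products to a diagonal scaling, cf. [9]. Let $h_e$ be the supremum of the products $a_{e_1e_2}\cdots a_{e_{r-1}e_r}$ over finite sequences that start at $e_1=e$ and have admissible consecutive pairs. The empty product equals 1. Deleting a cycle does not decrease such a product, so $1\le h_e<\infty$. Also $h_e\ge a_{ee'}h_{e'}$, that is,

$$p(e^-,e'^+)h_{e'}\le\delta\,p(e^-,e^+)h_e .$$

Set $V_{(i,0)}=\{x_0^i\}$. By continuity there are open neighbourhoods $V_e$ of $e^+$, of finite $\eta$-measure, and a constant $\varphi_0>0$ with the following property. For every $e=(i,k)$, $x\in V_{(i,k-1)}$ and $y\in V_e$,

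$$\varphi_0\le2\delta\,p(x,y)h_e\quad\text{and}\quad p(x,y')h_{e'}\le2\delta\,p(x,y)h_e,$$

the latter whenever $(e,e')$ is admissible and $y'\in V_{e'}$. Choose non-negative $\varphi_e\in C(E)$ vanishing outside $V_e$, with $\int\varphi_e\,d\eta=h_e$. Integration gives

$$P\varphi_{e'}\le2\delta P\varphi_e\quad\text{on }V_{(i,k-1)}, \tag{5.3}$$

if $e'=0$ or $(e,e')$ is admissible.

Let $h=\varphi_0+\sum_e\varphi_e$, $w=\ln h\in C(E)$ and $Q=Q_w$. We attach labels to the $Q$-chain: from $x$, it moves to $y$ and receives the label $e$, which is a step or 0, with joint law $\varphi_e(y)P(x,dy)/Ph(x)$. Start it at $x_0^i$ with label $(i,0)$.

If the current label is $(i,k-1)$ with $k\le n$, then the position lies in $V_{(i,k-1)}$. By (5.3), the next label is one of $(i,1),\dots,(i,k)$, except with probability at most $4n\delta$. Hence, with probability at least $1-4n^2\delta=\frac34$, the labels at times $1,\dots,n$ all belong to path $i$.

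Put $\psi=h^{-1}\sum_{k=1}^n\varphi_{(1,k)}$, so that $0\le\psi\le1$. For $t\ge1$, $Q^t\psi$ is the probability that the label at time $t$ belongs to path 1. Therefore $f=\sum_{t=1}^nQ^t\psi$ satisfies $f(x_0^1)-f(x_0^2)\ge n/2$. On the other hand, $f-Qf=Q\psi-Q^{n+1}\psi$ has oscillation at most 2. Thus $c(w)\ge n/4$. ∎

**Remark 5.2** (The first level of the hierarchy). For $n=1$, condition (A.5) is Birkhoff's cross-ratio bound

$$p(x,y)p(x',y')\le L\,p(x,y')p(x',y).$$

Integrating over $y'$ gives (A.3) with $n=1$. Conversely, one-step (A.3) gives this bound with constant $L^2$. The power $\sqrt L$ in Theorem 5.1 cannot be lowered: the symmetric two-state chain with switching probability $\varepsilon<\frac12$ has $L=(1-\varepsilon)^2/\varepsilon^2$ and $c(0)=1/(2\varepsilon)$.

## 6. The stability constant of a reversible kernel

Under reversibility one inequality replaces the hierarchy, and no density is needed. Let $P$ be reversible with respect to a probability $\nu$, and write $\langle a,b\rangle=\int a\,Pb\,d\nu$. Let $\kappa(P)\in[1,\infty]$ be the least constant $\kappa$ such that

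$$\sqrt{\langle a,a\rangle\langle b,b\rangle}\le\kappa\,\langle a,b\rangle\qquad\text{for all non-negative }a,b\in C(E). \tag{6.1}$$

For $\kappa=1$ this is the reverse Cauchy–Schwarz inequality of Lorentzian quadratic forms [4]. Spectral bounds that hold under all reweightings also underlie fractional log-concavity [1]. The estimate needed here is pointwise.

**Theorem 6.1.** Let $P$ be a Feller kernel that is reversible with respect to a probability $\nu$ with full support. Then

$$\tfrac12\kappa(P)\le\sigma(P)\le\tfrac12\kappa(P)+17 .$$

*Proof.* For $h=e^w$, the kernel $Q_w$ is reversible with respect to $\nu_w=h(Ph)\nu/\langle h,h\rangle$. Its bilinear form is $\langle ha,hb\rangle/\langle h,h\rangle$. In particular, $\kappa(Q_w)=\kappa(P)$.

*Lower bound.* Let $\sigma=\sigma(P)<\infty$, and let $\|\cdot\|_2$ denote the standard deviation under $\nu_w$. The operator $R=(I-Q_w)^{-1}$ on $\mathcal X$ is symmetric for the covariance form. Following Lax [11], for $\|\varphi\|_2=1$ repeated use of the Cauchy–Schwarz inequality gives

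$$\|R\varphi\|_2\le\|R^{2^k}\varphi\|_2^{2^{-k}}\le\sigma\|\varphi\|_{\rm sp}^{2^{-k}}\longrightarrow\sigma .$$

Since $I-Q_w$ is non-negative and $C(E)$ is dense in $L^2(\nu_w)$, it follows that $I-Q_w\ge1/\sigma$ on centred functions.

Take $a,b\in C(E)$ with positive infima and $\langle a,a\rangle=\langle b,b\rangle=1$, and put $t=\langle a,b\rangle$. For $h=a+b$, the function $\varphi=(a-b)/h$ is $\nu_w$-centred, $|\varphi|\le1$, and

$$\int\varphi\,Q_w\varphi\,d\nu_w=\frac{1-t}{1+t}.$$

If $t<1$, we get $\frac{1-t}{1+t}\le1-\frac1\sigma$, and so $1\le2\sigma t$. The last inequality also holds for $t\ge1$, because $\sigma\ge\frac12$. By scaling and approximation, $\kappa(P)\le2\sigma$.

*Upper bound.* Let $\kappa=\kappa(P)<\infty$. Every $Q_w$ satisfies the same hypotheses as $P$, so it suffices to bound $c(0)$. Let $f\in C(E)$ have infimum 0 and supremum $D$, and suppose that $u=f-Pf$ has $\operatorname{osc}u\le1$. We must show $D\le\kappa/2+17$, and may assume $D\ge\max\{10,\kappa/2\}$. Replacing $f$ by $D-f$ if necessary, we also assume $\nu(f)\le D/2$.

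First we show that $A=\{f>D-2\}$ and $B=\{f<2\}$ have substantial mass. For non-negative $a,b,\xi\in C(E)$ and $t>0$, apply (6.1) to $a+t\xi$ and $b$:

$$2t\langle\xi,a\rangle\langle b,b\rangle\le\kappa^2\big(\langle a,b\rangle+t\langle\xi,b\rangle\big)^2 .$$

Optimise over $t$, and let $\xi\nu$ converge weakly to $\delta_x$, which is possible by full support. This yields

$$Pa(x)\,\langle b,b\rangle\le2\kappa^2\,Pb(x)\,\langle a,b\rangle .$$

Choose $b=D-f$ and $a=(2-b)^+$. Then $Pb\le b+1$ and $Pa\ge1-b$. Also, $\langle a,b\rangle\le\nu(a(b+1))\le\frac94\nu(A)$. Letting $b(x)\to0$ and using $\kappa\le2D$, we get the first of the inequalities

$$\langle b,b\rangle\le18D^2\nu(A),\qquad\langle f,f\rangle\le18D^2\nu(B).$$

The second follows by symmetry. Since $D\ge10$,

$$\langle b,b\rangle\ge\nu(b)(\nu(b)-1)\ge \frac{D^2}5,\qquad \langle f,f\rangle\ge(D-2)(D-3)\nu(A)\ge\frac{D^2}2\nu(A).$$

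Hence $\nu(A)\ge\frac1{90}$ and $\nu(B)\ge\frac1{36}\nu(A)$, so that $\nu(A)\nu(B)\ge540^{-2}$.

Let $(X,Y)$ have the symmetric law $\nu(dx)P(x,dy)$. Put

$$\Delta=f(X)-f(Y),\quad \Sigma=f(X)+f(Y),\quad M(t)=\mathbb Ee^{t\Delta}=\mathbb E\cosh t\Delta,\quad Z_\pm=\mathbb Ee^{\pm2\Sigma}.$$

Applying (6.1) to $e^{2f}$ and $e^{-2f}$ gives

$$\sqrt{Z_+Z_-}\le\kappa M(2). \tag{6.2}$$

By Jensen's inequality, $Z_+\ge\nu(A)e^{4D-10}$ and $Z_-\ge\nu(B)e^{-10}$. So $M(2)\ge e^{2D-10}/(1080D)$.

On the other hand, $|\Delta|\le D$ and $\mathbb E\Delta^2=2\operatorname{Cov}_\nu(f,u)\le D/2$. As $(\cosh s-1)/s^2$ increases with $|s|$, we get $M(1)\le1+e^D/(4D)\le e^D/(3D)$. Convexity of $\ln M$ now gives

$$\frac{M'(2)}{M(2)}\ge\ln\frac{M(2)}{M(1)}\ge D-10-\ln360\ge D-16 . \tag{6.3}$$

It remains to bound the same ratio from above. The numbers $\varepsilon_\pm=\sup(\pm u)$ are non-negative and their sum is at most one. We have $\mathbb E[e^{\pm4f(X)}(\pm\Delta-\varepsilon_\pm)]\le0$. Symmetrising in $X$ and $Y$ turns this into

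$$\mathbb E\big[e^{\pm2\Sigma}(\Delta\sinh2\Delta-\varepsilon_\pm\cosh2\Delta)\big]\le0 .$$

Define

$$\Psi(s)=s\sinh2s-\cosh2s+1=2\sinh s\,(s\cosh s-\sinh s)\ge0.$$

Since $\varepsilon_\pm\le1$, we obtain $\mathbb E[e^{\pm2\Sigma}\Psi(\Delta)]\le\varepsilon_\pm Z_\pm$. By the Cauchy–Schwarz inequality and (6.2),

$$M'(2)-M(2)+1=\mathbb E\Psi(\Delta)\le\sqrt{\varepsilon_+\varepsilon_-Z_+Z_-}\le\tfrac12\kappa M(2).$$

Together with (6.3), this gives $D\le\kappa/2+17$. ∎

**Example 6.1** (Stability without one-step strong mixing). Let $E$ be compact, let $\eta$ be a probability with full support, and let $P(x,dy)$ be proportional to $\rho(x,y)\eta(dy)$. Then one-step (A.3) fails, but $\sigma(P)\le18$.

*Proof.* The density is continuous and vanishes exactly on the diagonal, which excludes one-step (A.3). The kernel is reversible with respect to a law equivalent to $\eta$, and $\langle a,b\rangle$ is proportional to $\iint a(x)b(y)\rho(x,y)\,\eta(dx)\eta(dy)$. Normalise $\eta(a)=\eta(b)=1$. Integrating the triangle inequality gives $\langle a,a\rangle\le2\langle a,b\rangle$ and $\langle b,b\rangle\le2\langle a,b\rangle$. So $\kappa(P)\le2$. ∎

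## 7. Negative examples

Solvability for all rewards does not imply risk-uniform boundedness. The chain in [12, Example 5.1] admits a solution for every bounded reward. However, its state 1 is absorbing and $P^n(2,\{n+2\})>0$ for every $n$, so (A.4') fails. The following examples establish the other distinctions.

**Example 7.1** (Risk-uniform boundedness without strong mixing). Let $E=\{1,2,\dots\}$, $\varepsilon_i=e^{-2^i}$ and $\eta(\{i\})=z\varepsilon_i$, where $z>1$ is the normalising constant. The kernel

$$P(i,\cdot)=(1-\varepsilon_i)\eta+\varepsilon_i\delta_{i+1}$$

satisfies (A.4) but not (A.3). Thus reversibility is needed in Corollary 3.2.

*Proof.* Since $\varepsilon_i^2=\varepsilon_{i+1}$, we have $\frac12\eta(B)\le P(i,B)\le2\eta(B)^{1/2}$. This gives (A.4) with $n=1$ and $\theta=\frac12$.

Next, $\varepsilon_i\cdots\varepsilon_{j-1}=\varepsilon_j/\varepsilon_i$, so $P^n(i,\{i+n\})\ge\varepsilon_{i+n}/\varepsilon_i$. For $i\ge2$, splitting according to the last draw from $\eta$ gives $P^n(1,\{i+n\})\le nz\varepsilon_{i+n}$. For every $n$, the ratio of these probabilities is unbounded in $i$. ∎

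**Example 7.2** (Mixing constants do not determine stability). Let

$$P=\frac12\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix},\qquad\tilde P=\frac12\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix}.$$

The first matrix is that of [12, Example 2.1]. For every $n$, the matrices $P^n$ and $\tilde P^n$ have the same rows up to order, and both kernels satisfy (A.3) with $n=2$. Nevertheless, $\sigma(P)\le1$ and $\sigma(\tilde P)=\infty$.

*Proof.* We have $\tilde P=\Pi P=P\Pi$, where $\Pi$ swaps states 1 and 3. So $\tilde P^n=\Pi^nP^n$. Also, $P^2$ has positive entries.

Every twisted kernel $Q_w$ of $P$ has zero diagonal. Name the states so that $f(i)\ge f(j)\ge f(k)$. Then $(f-Q_wf)(i)\ge f(i)-f(j)$ and $(f-Q_wf)(k)\le f(k)-f(j)$, so $c(w)\le1$.

For $\tilde P$, consider the constant paths at 1 and at 3. Every rewiring contains the factor $\tilde P(1,\{3\})=0$. Hence (A.5) fails for all $n$ and $L$. ∎

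**Example 7.3** (No fixed order of exchange suffices). Fix $n$ and let $E=\{1,\dots,N\}$ with $N=2n+3$. Set $P(i,\{1\})=P(i,\{i+1\})=\frac12$ for $i<N$, and $P(N,\{1\})=1$. Then $\sigma(P)\le2N$, but (A.5) of order $n$ fails for every $L$.

*Proof.* Every twisted chain reaches state 1 within $N$ steps. Optional stopping and (2.1) give $|f(x)-f(1)|\le N\operatorname{osc}(f-Q_wf)$, so $c(w)\le2N$.

On the paths $(2,\dots,n+2)$ and $(n+3,\dots,2n+3)$, each destination can be reached only from its own origin, and the origins are distinct. So the right side of (A.5) vanishes for every rewiring. ∎

Theorem 3.1 covers all Feller kernels, whereas Theorems 5.1 and 6.1 need either a continuous density or reversibility with full support. For the remaining kernels, Proposition 2.1 still expresses stability through the twisted chains, but we do not have an exchange criterion.

## References

[1] Y. Alimohammadi, N. Anari, K. Shiragur, and T.-D. Vuong, *Fractionally log-concave and sector-stable polynomials: counting planar matchings and more*, arXiv:2102.02708 (2021).

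[2] N. Bäuerle, M. Pitera, and Ł. Stettner, *Blackwell optimality and policy stability for long-run risk sensitive stochastic control*, arXiv:2406.15952 (2024).

[3] G. Birkhoff, *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc., 85 (1957), pp. 219–227.

[4] P. Brändén and J. Huh, *Lorentzian polynomials*, Ann. of Math., 192 (2020), pp. 821–891.

[5] R. Cavazos-Cadena and D. Hernández-Hernández, *Necessary and sufficient conditions for a solution to the risk-sensitive Poisson equation on a finite state space*, Systems Control Lett., 58 (2009), pp. 254–258.

[6] G. B. Di Masi and Ł. Stettner, *Risk-sensitive control of discrete-time Markov processes with infinite horizon*, SIAM J. Control Optim., 38 (1999), pp. 61–78.

[7] A. W. M. Dress and W. Wenzel, *Valuated matroids*, Adv. Math., 93 (1992), pp. 214–250.

[8] L. Elsner, C. R. Johnson, and M. Neumann, *On the effect of the perturbation of a nonnegative matrix on its Perron eigenvector*, Czechoslovak Math. J., 32 (1982), pp. 99–109.

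[9] M. Fiedler and V. Pták, *Diagonally dominant matrices*, Czechoslovak Math. J., 17 (1967), pp. 420–433.

[10] I. Kontoyiannis and S. P. Meyn, *Spectral theory and limit theorems for geometrically ergodic Markov processes*, Ann. Appl. Probab., 13 (2003), pp. 304–362.

[11] P. D. Lax, *Symmetrizable linear transformations*, Comm. Pure Appl. Math., 7 (1954), pp. 633–647.

[12] M. Pitera and Ł. Stettner, *Existence of bounded solutions to multiplicative Poisson equations under mixing property*, arXiv:2309.02829 (2023).

[13] F.-Y. Wang, *Logarithmic Sobolev inequalities on noncompact Riemannian manifolds*, Probab. Theory Related Fields, 109 (1997), pp. 417–424.

[14] L. Wu, *Essential spectral radius for Markov semigroups (I): discrete time case*, Probab. Theory Related Fields, 128 (2004), pp. 255–321.
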